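\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\dpm}{\{1,-1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CLWE}{\mathrm{CLWE}}
\newcommand{\GapSVP}{\mathrm{GapSVP}}
\newcommand{\poly}{\mathrm{poly}}

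\title{Lower Bounds for Learning Graphical Models\\ from Worst-Case Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that learning $t$-wise Markov random fields (MRFs) of bounded width on $n$ binary variables takes time $n^{\Omega(t/\log t)}$, for every sufficiently large constant $t$, under a worst-case assumption. The assumption is that approximating the length of the shortest vector of an $\ell$-dimensional lattice within a constant factor takes quantum time $2^{c\ell}$, with $c>0$ independent of the factor. Thus the exponent in the $n^{O(t)}$ running time of Klivans and Meka can be improved by at most a logarithmic factor. The previous evidence was the conjectured hardness of sparse parities with noise, which are themselves MRFs.

The bound holds for recovering the dependency graph when all interactions have strength at least $n^{-1/t}$. It also holds for learning the distribution within statistical distance $0.99$, even if the hypothesis need not be an MRF.

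Our hard instances are noisy parities. We therefore also obtain an $n^{\Omega(k/\log k)}$ lower bound, for constant $k$, for learning $k$-sparse parities from uniform examples with noise rate $(1-n^{-1/k})/2$.
\end{abstract}

\section{Introduction}

A binary \emph{$t$-wise Markov random field} (MRF) is a distribution on $\dpm^n$ with probabilities proportional to $\exp(\psi(z))$, where $\psi$ is a polynomial of degree at most $t$. Its \emph{dependency graph} joins two variables when they share a monomial. The two basic learning tasks are to find this graph from independent samples and to approximate the distribution.

Following Bresler's algorithm for bounded-degree Ising models \cite{Bre}, the first task was solved for higher-order models by Hamilton, Koehler, and Moitra \cite{HKM} and by Klivans and Meka \cite{KM}. The \emph{Sparsitron} algorithm of \cite{KM} needs only a bound $\lambda$ on the \emph{width}, which is the largest total weight of the monomials containing one variable. If maximal monomials have weight at least $\eta$, it finds the graph from $N=e^{O(t+\lambda t)}\eta^{-4}\log(n/\eta)$ samples in time $O(Nn^t)$. For constant width it also approximates the distribution in time $n^{O(t)}$, with no assumption on $\eta$.

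Must the exponent of $n$ grow with $t$? The standard answer \cite{BGS,KM,GMM} is that it must if learning sparse parities with noise is hard. But a noisy parity is exactly an MRF with one monomial. This answer therefore assumes a lower bound for a special case of the problem under study, and leaves open whether the bound follows from the hardness of any problem outside learning.

\subsection{Our Results}

We base the lower bound on the worst-case hardness of $\GapSVP_\Gamma$, the problem of approximating the length of the shortest vector of an $\ell$-dimensional lattice within a factor $\Gamma$. We assume that for some $c_0>0$ and every constant $\Gamma$, this takes quantum time $2^{c_0\ell}$ (Hypothesis~\ref{hyp}). This is implied by the exponential hardness for polynomial factors that is commonly assumed in lattice cryptography. For every sufficiently large constant $t$, we deduce the following (see Section~\ref{sec:mrf} for formal statements).

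\begin{itemize}
\item Finding the dependency graph of a $t$-wise MRF with width at most $1$ and $\eta=n^{-\eps}$ takes time $n^{\Omega(t/\log(t/\eps))}$. For $\eps=1/t$ this is $n^{\Omega(t/\log t)}$, while the Sparsitron uses $\tilde O(n^{4/t})$ samples and time $\tilde O(n^{t+4/t})$.

\item Learning a $t$-wise MRF within statistical distance $0.99$ takes time $n^{\Omega(t/\log t)}$, even if its width is at most $1$ and its graph has degree at most $t-1$. The learner may output any circuit that computes an unnormalized density. Here every parameter of the problem other than $n$ is a constant.

\item Learning a parity of $t$ out of $n$ variables, from uniform examples with random classification noise of rate $(1-n^{-\eps})/2$, takes time $n^{\Omega(t/\log(t/\eps))}$.
\end{itemize}

All three follow from one unconditional reduction (Theorem~\ref{th:main}). In particular, no algorithm finds the graph in time $f(t,\lambda)\cdot n^{o(t/\log t)}\cdot\poly(1/\eta)$, for any function $f$. To our knowledge, no lower bound of the form $n^{g(t)}$, with $t$ constant and $g$ unbounded, was known for any of these problems under a worst-case assumption.

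The conclusions fall short of the sparse parity conjecture in two ways. The exponent loses a factor $\log t$, and in the first and third results the signal is a small negative power of $n$ rather than a constant. We do not know how to remove either loss. Our reduction is quantum, although the learners it rules out are classical.

The closest earlier results start from Learning With Errors (LWE). Gupte, Vafa, and Vaikuntanathan \cite{GVV} proved hardness of LWE with a $k$-sparse secret over a large modulus. Vardi \cite{Var} showed that exponential hardness of LWE gives a bound of $n^{\Omega(k/(\log k\log\log n))}$ for distribution-free learning of noiseless $k$-juntas. Both lose at least a factor $\log\log n$ in the exponent, and so give nothing for constant $k$. Brakerski, Stephens-Davidowitz, and Vaikuntanathan \cite{BSV} reduced lattice problems to average-case $k$-SUM over the integers, with a factor $\log k$ in the exponent like ours.

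Several other hardness results concern different problems. The worst-case reductions for noisy parity in \cite{BLVW,YZ,AGNTV} start from coding problems and produce dense secrets. In \cite{BBTV} the examples are sparse, rather than the secret. The lower bounds of \cite{BGGS} for properly learning sparse parities use adversarial examples. For graphical models, hardness is known when variables are hidden \cite{BMV} and when the learner must generate new samples \cite{RV}.

\subsection{Our Approach}

Let $k=t-1$. We give each variable a \emph{phase} $\phi_i\in\R/\mathbb Z$ and let $Z_i$ be a random sign with mean $\cos(2\pi\phi_i)$. Suppose that $\phi_1,\dots,\phi_{n-1}$ are uniform, and that $\phi_n$ is $\sum_{i\in S}\phi_i$ plus Gaussian noise for a set $S$ of size $k$. Then $Z$ is exactly an MRF with one monomial, so a learner finds $S$.

Now generate the phases differently. Draw Gaussian vectors $c_1,\dots,c_{n-1}\in\R^\ell$ and set
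\[ c_n=\sum_{i\in S}c_i+\xi, \]
where $\xi$ is a Gaussian perturbation. For each sample, draw a Gaussian vector $a$ and let $\phi_i$ be $\ip{a}{c_i}$ plus noise. When $n$ is large enough, the vectors $c_1,\dots,c_n$ do not determine $S$, so every learner fails.

A learner therefore tells the two experiments apart. By a hybrid argument, it tells the noisy values $\ip{a}{w}\bmod 1$ from uniform ones. This is the \emph{continuous LWE} (CLWE) problem of Bruna, Regev, Song, and Tang \cite{BRST}. The idea of replacing a uniform matrix by a noisy low-rank one is due to Goldwasser, Kalai, Peikert, and Vaikuntanathan \cite{GKPV}, and our treatment of the noise follows \cite{Mic,GVV}.

It remains to solve lattice problems using the distinguisher. Here we follow Regev \cite{Reg} and \cite{BRST}. Their reductions are stated for polynomial time, while our distinguisher uses exponentially many samples and has exponentially small advantage. We therefore give a full proof, using only Regev's quantum sampling step and two standard lattice facts as black boxes. We recover the secret by locating a center of symmetry, a simple variant of an idea of Peikert, Regev, and Stephens-Davidowitz \cite{PRS}. The last step is the test of Goldreich and Goldwasser \cite{GG}, as used by Peikert \cite{Pei} and, with an exponential time budget, in \cite{ABB}.

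\subsection{Gaussian-Channel Interpretation of the Reduction}

The perturbation $\xi$ is what allows $t$ to be constant. To write an LWE secret in $\mathbb Z_q^\ell$ exactly as a sum of $k$ out of $n$ vectors, one needs $k\log n\ge \ell\log q$. For $q=\poly(\ell)$, hardness $2^{\Omega(\ell)}$ then yields an exponent of only $k/\log\ell$, which tends to zero.

We instead view $c_n$ as the output of a Gaussian channel whose message is $S$. If the coordinates of the $c_i$ have constant size and those of $\xi$ have size $\theta$, the channel carries $O(\ell\log(t/\theta))$ bits. For constant $\theta$ this is linear in $\ell$, and $S$ is hidden once $\log n$ is of order $\ell\log(t/\theta)/t$. The price is that $\ip{a}{\xi}$ wraps around the circle many times, which weakens the interaction by a factor $e^{-O(\theta^2\ell)}$. Since $n$ is itself exponential in $\ell$, this is only a small power of $n$.

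\subsection{Organization}

Section~\ref{sec:hide} turns a learner into a distinguisher for CLWE. Section~\ref{sec:recover} uses the distinguisher to estimate the secret, and Section~\ref{sec:lattice} uses the estimator to solve $\GapSVP$. The lower bounds for MRFs are deduced in Section~\ref{sec:mrf}.

\section{Preliminaries}

Our notation is as follows.
\begin{itemize}
\item We write $\chi_I(z)=\prod_{i\in I}z_i$. The MRF with polynomial $\psi=\sum_I\widehat\psi(I)\chi_I$ has \emph{width} $\max_i\sum_{I\ni i}|\widehat\psi(I)|$. As in \cite{KM}, it is \emph{$\eta$-identifiable} if $|\widehat\psi(I)|\ge\eta$ for every inclusion-maximal $I$ with $\widehat\psi(I)\ne0$.

\item $\N_s^d$ is the Gaussian on $\R^d$ of \emph{scale} $s$, with density $s^{-d}e^{-\pi\|x\|^2/s^2}$ and covariance $(s^2/2\pi)I$. We omit $d$ when $d=1$. Norms are Euclidean, and $\Tor=\R/\mathbb Z$.

\item For $w\in\R^d$, a sample from $\CLWE(w,s)$ is $(a,\ip{a}{w}+z\bmod1)$, with $a\sim\N_1^d$ and $z\sim\N_s$ independent. In a \emph{null} sample, the second component is uniform on $\Tor$ and independent of $a$.

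\item A lattice $L\subset\R^\ell$ has full rank and is given by a rational basis with $\poly(\ell)$ bits. Its dual is $L^*$, and its shortest nonzero vector has length $\lambda_1(L)$. The distribution $D_{L,r}$ gives each $v\in L$ probability proportional to $e^{-\pi\|v\|^2/r^2}$. The problem $\GapSVP_\Gamma$ is to distinguish $\lambda_1(L)\le1$ from $\lambda_1(L)>\Gamma$.

\item As usual in lattice reductions, we describe algorithms with real numbers, which are stored to $\poly(\ell)$ bits. The learner sees only signs whose means are Lipschitz functions of these numbers, so the rounding has negligible effect on it.
\end{itemize}

\begin{hypothesis}\label{hyp}
There is $c_0>0$ such that, for every constant $\Gamma\ge1$, no bounded-error quantum algorithm solves $\GapSVP_\Gamma$ in dimension $\ell$ in time $O(2^{c_0\ell})$.
\end{hypothesis}

For $S\subseteq[n-1]$ and $\gamma\in(0,1/2]$, let $\Par_{S,\gamma}$ be the distribution on $\dpm^n$ with
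\begin{equation}\label{eq:parity}
\Pr[Z=z]=2^{-n}\bigl(1+\gamma z_n\chi_S(z)\bigr)\ \propto\ \exp\bigl(\operatorname{artanh}(\gamma)\,z_n\chi_S(z)\bigr).
\end{equation}
Since $\gamma\le\operatorname{artanh}\gamma\le1$, this is a $\gamma$-identifiable MRF of width at most $1$. Its graph is a clique on $S\cup\{n\}$.

\begin{definition}
Let $t\ge2$ and $\eps\in(0,1]$. A \emph{$(t,\eps)$-finder} is a randomized algorithm with the following guarantee for all large $n$. Given samples from $\Par_{S,\gamma}$, where $|S|=t-1$ and $\gamma\in[n^{-\eps},1/2]$ is unknown, it outputs $S$ with probability at least $2/3$.
\end{definition}

We use some standard Gaussian estimates. The first follows from the Fourier series of a Gaussian modulo $1$, the second from a Chernoff bound and the volume of a ball, and the third from Pinsker's inequality.

\begin{fact}\label{f:gauss}\leavevmode
\begin{enumerate}
\item If $z\sim\N_s$, then $\ex[e^{2\pi \mathrm{i} z}]=e^{-\pi s^2}$. If $s\ge1$, every shift of $z$, taken modulo $1$, is within statistical distance $2e^{-\pi s^2}$ of uniform.
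\item If $x\sim\N_s^d$, then $\Pr[\|x\|>s\sqrt d]\le4^{-d}$ and $\Pr[\|x\|<s\sqrt d/10]\le2^{-d}$.
\item For $s,s'\ge1$, the statistical distance between $\mu+\N_s$ and $\mu'+\N_{s'}$ is $O(|\mu-\mu'|+|s-s'|)$.
\end{enumerate}
\end{fact}

\section{Hiding a Parity in Gaussian Phases}\label{sec:hide}

In Sections~\ref{sec:hide}--\ref{sec:lattice} we fix constants $t\ge2$ and $\eps\in(0,1]$, a positive integer $\kappa$, and a $(t,\eps)$-finder with running time $n^\kappa$. We halt the finder after $n^\kappa$ steps on every input. Asymptotic statements refer to $\ell\to\infty$. Set
\begin{equation}\label{eq:params}
k=t-1,\quad \theta=\sqrt{\eps/t},\quad \alpha=\theta/t,\quad \beta=\alpha\sqrt\ell,\quad
n=\left\lceil\bigl(1+400k/\theta^2\bigr)^{4\ell/k}\right\rceil,\quad T=n^\kappa .
\end{equation}
Since $400k/\theta^2\ge800$, we have
\begin{equation}\label{eq:size}
26\ell/t\ \le\ \ln n\ =\ O\bigl(\ell\log(t/\eps)/t\bigr).
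\end{equation}
In particular $\poly(\ell)=T^{o(1)}$. Also, $2\le\beta\le\sqrt\ell$ for large $\ell$.

We assume that $\kappa\le c_1t/\log(t/\eps)$ for a sufficiently small absolute constant $c_1>0$. Then $T\le2^{\delta\ell}$, where $\delta=O(c_1)$. All constants in expressions $T^{O(1)}$ and $2^{-\Omega(\ell)}$ below are absolute, so we may choose $c_1$ to make each product $T^{O(1)}2^{-\Omega(\ell)}$ that occurs tend to zero.

The goal of this section is to turn the finder into a test for CLWE.

\begin{theorem}\label{th:test}
There is a randomized test that reads $T$ samples in $\R^{\ell-1}\times\Tor$, runs in time $T^{O(1)}$, and has the following properties.
\begin{enumerate}
\item Its acceptance probability on $\CLWE(w,s)$ depends only on $\|w\|$ and $s$. Write $F(\|w\|,s)$ for this probability minus its acceptance probability on null samples.
\item For some $R\in[\sqrt{2\ell},20\sqrt\ell]$, we have $|F(R,\beta)|\ge1/(4T)$.
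\end{enumerate}
\end{theorem}

For a set $S\subseteq[n-1]$ of size $k$, let $J:\R^{n-1}\to\R^n$ be the map
\[ Jx=\Bigl(x_1,\dots,x_{n-1},\sum_{i\in S}x_i\Bigr). \]
It has integer entries, so it is well defined modulo $1$. The largest eigenvalue of $J^\top J=I+\mathbf 1_S\mathbf 1_S^\top$ is $t$. Hence
\[ \Sigma=\frac{\beta^2}{2\pi}\bigl(tI-JJ^\top\bigr) \]
is positive semidefinite. Algorithm~\ref{alg:plant} uses $J$ and $\Sigma$ to convert a matrix of phases into samples for the finder.

\begin{algorithm}[h]
\caption{\textsc{Plant}}\label{alg:plant}
\textsc{Input:} a matrix with $T$ rows and $n-1$ columns, with entries in $\Tor$.
\begin{algorithmic}[1]
\State Draw a uniform set $S\subseteq[n-1]$ of size $k$, and draw $\xi\sim\N_\theta^\ell$ and $h\sim\N_{20}^{n-1}$.
\For{each row $b$ of the matrix}
\State Draw $g\sim\N_1$ and a centered Gaussian $y\in\R^n$ with covariance $\Sigma$.
\State Set $\phi=J(b+gh)+(0,\dots,0,g\|\xi\|)+y \bmod 1$.
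\State Form a sample $Z\in\dpm^n$ from independent signs with $\ex[Z_i\mid\phi]=\cos(2\pi\phi_i)$.
\EndFor
\State Run the finder on the $T$ samples, and accept if it outputs $S$.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{cl:real}
If the entries of the matrix are independent and uniform, \textsc{Plant} accepts with probability at least $2/3-o(1)$.
\end{claim}
\begin{proof}
Condition on $S$, $\xi$ and $h$. The samples are then independent and identically distributed, and we compute the law of one. Since $b$ is uniform, $(\phi_1,\dots,\phi_{n-1})$ is uniform and independent of $(g,y)$. Let $u=(-\mathbf 1_S,1)\in\mathbb Z^n$, so that $J^\top u=0$ and $\|u\|^2=t$. Then
\[ \phi_n=\sum_{i\in S}\phi_i+\zeta \bmod 1,\qquad\text{where }\ \zeta=g\|\xi\|+\ip{u}{y}. \]
As $u^\top\Sigma u=\beta^2t^2/2\pi=\theta^2\ell/2\pi$, the variable $\zeta$ is Gaussian with squared scale $\|\xi\|^2+\theta^2\ell$.

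For a nonempty $I\subseteq[n]$,
\[ \ex[\chi_I(Z)]=\ex\prod_{i\in I}\cos(2\pi\phi_i)=2^{-|I|}\sum_{v}\ex\bigl[e^{2\pi\mathrm{i}\ip{v}{\phi}}\bigr], \]
where $v$ ranges over the vectors in $\{-1,0,1\}^n$ with support $I$. Averaging over the uniform phases makes a term vanish unless $v=\pm u$. So the expectation is zero unless $I=S\cup\{n\}$, in which case it equals
\[ \gamma=2^{-k}\exp\bigl(-\pi(\|\xi\|^2+\theta^2\ell)\bigr)\le1/2 . \]
These Fourier coefficients determine the law of $Z$, which is therefore exactly $\Par_{S,\gamma}$.

With probability at least $1-4^{-\ell}$ we have $\|\xi\|^2\le\theta^2\ell$. In that case, by \eqref{eq:size},
\[ \gamma\ge2^{-k}e^{-2\pi\eps\ell/t}\ge2^{-k}n^{-\eps/2}\ge n^{-\eps} \]
for large $\ell$, and the guarantee of the finder applies.
\end{proof}

\begin{claim}\label{cl:lossy}
Suppose that the entry in row $j$ and column $i$ is $\ip{a^j}{w_i}+z^j_i\bmod1$, where $a^j\sim\N_1^{\ell-1}$, $w_i\sim\N_{20}^{\ell-1}$ and $z_i^j\sim\N_\beta$ are all independent. Then \textsc{Plant} accepts with probability at most $1/8+o(1)$.
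\end{claim}
\begin{proof}
For $i<n$, put $c_i=(w_i,h_i)\sim\N_{20}^\ell$. Put $c_n=\sum_{i\in S}c_i+(0,\dots,0,\|\xi\|)$. In row $j$, write $a=(a^j,g)\sim\N_1^\ell$. The phases of this row are
\[ \phi=\bigl(\ip{a}{c_1},\dots,\ip{a}{c_n}\bigr)+(Jz^j+y)\bmod1 . \]
The noise $Jz^j+y$ is a centered Gaussian with covariance $(\beta^2/2\pi)JJ^\top+\Sigma=(\beta^2t/2\pi)I$. In particular its law does not depend on $S$.

Rotating all the vectors $a$ and $c_i$ together leaves the phases unchanged. It also preserves the joint law of the vectors $a$ and $c_1,\dots,c_{n-1}$. So the joint law of $S$ and the samples is the same if we instead define
\[ c_n=\sum_{i\in S}c_i+\xi . \]
In this description the samples depend on $S$ only through $c=(c_1,\dots,c_n)$. Let $\mathsf I$ denote mutual information and $\mathsf h$ differential entropy. Since $c_1,\dots,c_{n-1}$ are independent of $S$,
\[ \mathsf I(S;c)=\mathsf h(c_n\mid c_1,\dots,c_{n-1})-\mathsf h(\xi)\le \mathsf h(c_n)-\mathsf h(\xi)
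=\frac\ell2\ln\Bigl(1+\frac{400k}{\theta^2}\Bigr)\le\frac k8\ln n . \]
By Fano's inequality, any algorithm that sees only the samples outputs $S$ with probability at most
\[ \frac{(k/8)\ln n+\ln2}{\ln\binom{n-1}{k}}=\frac18+o(1). \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
Let $p_i$ be the acceptance probability of \textsc{Plant} when the first $i$ columns are as in Claim~\ref{cl:lossy} and the rest are uniform. The two claims give $p_0-p_{n-1}\ge1/2$ for large $\ell$.

Given samples $(a^j,b^j)_{j\le T}$, the test picks a uniform $i\in[n-1]$ and places the values $b^j$ in column $i$. It fills the earlier columns as in Claim~\ref{cl:lossy}, using the given $a^j$ with fresh secrets and noise. It fills the later columns uniformly and runs \textsc{Plant}. The $a^j$ are used only through inner products with spherical Gaussians, so rotating all of them does not change the acceptance probability. This proves the first property.

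On null samples the test accepts with probability $\ex_i[p_{i-1}]$. On $\CLWE(w,\beta)$ with $w\sim\N_{20}^{\ell-1}$ it accepts with probability $\ex_i[p_i]$. Hence $|\ex_wF(\|w\|,\beta)|\ge1/(2n)$. By Fact~\ref{f:gauss}, $\|w\|$ lies in $[\sqrt{2\ell},20\sqrt\ell]$ except with probability $2^{2-\ell}\le1/(4n)$. So some $R$ in this interval has $|F(R,\beta)|\ge1/(4n)\ge1/(4T)$.
\end{proof}

\section{Recovering the Secret from a Distinguisher}\label{sec:recover}

The test is only guaranteed to work for one norm $R$, which we do not know, and for one noise level. We now use it to estimate an arbitrary short secret.

\begin{lemma}\label{lm:estimate}
There is an algorithm with running time $T^{O(1)}$ and the following guarantee. Let $w\in\R^\ell$ satisfy $\|w\|\le\sqrt{2\ell}$, and let $s\in[\beta/2,\beta]$, both unknown. Given samples from $\CLWE(w,s)$, the algorithm outputs $\hat w$ with $\|\hat w-w\|\le\sqrt\ell/4$, with probability at least $1-2^{-\ell}$.
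\end{lemma}
\begin{proof}
The test reads $T$ samples. Applying Fact~\ref{f:gauss} to secrets on the first coordinate axis, we get for all $\rho,\rho'\ge0$ and $s_1,s_2\ge1$ that
\begin{equation}\label{eq:F}
|F(\rho,s_1)-F(\rho',s_2)|\le O(T)\bigl(|\rho-\rho'|+|s_1-s_2|\bigr),\qquad |F(\rho,s_1)|\le2Te^{-\pi s_1^2}.
\end{equation}

It suffices to estimate each coordinate of $w$ within $1/4$. We treat the last coordinate; the others are symmetric. Write $w=(w',w_\ell)$ and $a=(a',a_\ell)$. For real parameters $x$ and $\tau$, the map
\[ (a,b)\ \longmapsto\ (a',\ b-xa_\ell+\tau a_1\bmod1) \]
turns our samples into samples from $\CLWE\bigl(w'+\tau \mathbf e_1,\sqrt{s^2+(x-w_\ell)^2}\bigr)$. Indeed, the term $(w_\ell-x)a_\ell$ is independent of $a'$ and becomes part of the noise. By running the test repeatedly on these samples and on null samples, we can estimate
\[ G(x,\tau)=F\Bigl(\|w'+\tau \mathbf e_1\|,\ \sqrt{s^2+(x-w_\ell)^2}\Bigr). \]
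By \eqref{eq:F}, $G$ is $O(T)$-Lipschitz. Define
\[ H(x)=\max\Bigl\{0,\ \max_{0\le\tau\le22\sqrt\ell}|G(x,\tau)|-\frac1{8T}\Bigr\}. \]
This function has three properties.
\begin{itemize}
\item It is symmetric about $w_\ell$.
\item It vanishes when $|x-w_\ell|\ge\sqrt\ell$, since then $|G|\le2Te^{-\pi\ell}\le1/(8T)$. So it is supported in $[-3\sqrt\ell,3\sqrt\ell]$.
\item Its integral is $\Omega(T^{-3})$. To see this, note that $\|w'+\tau \mathbf e_1\|$ is at most $\sqrt{2\ell}$ at $\tau=0$ and at least $20\sqrt\ell$ at $\tau=22\sqrt\ell$. So it equals $R$ for some $\tau$ in between. At $x=w_\ell+\sqrt{\beta^2-s^2}$, Theorem~\ref{th:test} then gives $H(x)\ge1/(8T)$, and $H$ is $O(T)$-Lipschitz.
\end{itemize}
It follows that
\begin{equation}\label{eq:center}
w_\ell=\frac{\int xH(x)\,dx}{\int H(x)\,dx}.
\end{equation}

Estimate $G$ within $T^{-6}$ at every point of a grid of mesh $T^{-7}$ in $[-3\sqrt\ell,3\sqrt\ell]\times[0,22\sqrt\ell]$. By Hoeffding's inequality, $T^{O(1)}$ runs of the test make all the estimates correct except with probability $2^{-\ell}/\ell$. They give a step function that is within $T^{-5}$ of $H$ on $[-3\sqrt\ell,3\sqrt\ell]$. Substituting it in \eqref{eq:center} changes the numerator by $O(\ell T^{-5})$ and the denominator by $O(\sqrt\ell\, T^{-5})$. The ratio therefore changes by $O(\ell T^{-2})$, which is less than $1/4$. A union bound over the coordinates finishes the proof.
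\end{proof}

\section{Decoding Lattices}\label{sec:lattice}

We can now state the full reduction.

\begin{theorem}\label{th:main}
There are absolute constants $c_1,C>0$ such that the following holds. Let $t\ge2$ and $\eps\in(0,1]$, and let $\kappa\le c_1t/\log(t/\eps)$ be a positive integer. If there is a $(t,\eps)$-finder with running time $n^\kappa$, then $\GapSVP_\Gamma$ with $\Gamma=4t^2/\sqrt\eps$ has a bounded-error quantum algorithm that, for large $\ell$, runs in time
\[ 2^{C\kappa\ell\log(t/\eps)/t}. \]
\end{theorem}

For $\Delta<\lambda_1(L)/2$, a \emph{$\Delta$-decoder} for $L$ is a deterministic circuit that maps each input within distance $\Delta$ of $L$ to the nearest lattice point. Its inputs have $B=\poly(\ell)$ bits, where $B$ is large enough for all the calls made below. We use three published results.

\begin{fact}[Banaszczyk {\cite[Lemma 1.5]{Ban}}]\label{f:ban}
If $\Lambda\subset\R^\ell$ is a lattice with $\lambda_1(\Lambda)>\sqrt\ell$, then $\sum_{u\in\Lambda\setminus\{0\}}e^{-\pi\|u\|^2}\le2^{-\ell}$.
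\end{fact}

\begin{fact}[Babai \cite{Bab}]\label{f:babai}
There is a polynomial-time algorithm that, given $L$ and $x$, outputs a point of $L$. If $\ell\ge2$ and $x$ is within $2^{-\ell}\lambda_1(L)$ of $L$, this is the point nearest to $x$.
\end{fact}

\begin{fact}[Regev {\cite[Lemma 3.14 and its proof]{Reg}}]\label{f:regev}
There is a polynomial-time quantum algorithm that, given $L$, a number $\Delta<\lambda_1(L)/2$, and oracle access to a $\Delta$-decoder for $L$, outputs a sample within statistical distance $2^{-\Omega(\ell)}$ of $D_{L^*,\sqrt\ell/(\sqrt2\Delta)}$.
\end{fact}

We show that the samples in Fact~\ref{f:regev} yield a decoder for twice the distance. The first step converts a decoding instance into CLWE samples, as in \cite{BRST}.

\begin{lemma}\label{lm:samples}
Let $\Delta\le\alpha\lambda_1(L)/4$, and put
\[ r=\sqrt{2\ell}/\Delta,\qquad \sigma=\beta/(2\Delta),\qquad r'=r^2/\sqrt{r^2+\sigma^2}. \]
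Let $x=u+e$ with $u\in L$ and $\|e\|\le\Delta$. Draw $v\sim D_{L^*,r}$, $h\sim\N_\sigma^\ell$ and $z\sim\N_{\beta/2}$ independently. Then, for some $s\in[\beta/2,\beta]$, the pair
\[ \Bigl(\frac{v+h}{\sqrt{r^2+\sigma^2}},\ \ip{v}{x}+z\bmod1\Bigr) \]
is within statistical distance $O(2^{-\ell})$ of $\CLWE(r'e,s)$. Moreover, $\sqrt\ell/\Delta\le r'\le\sqrt{2\ell}/\Delta$.
\end{lemma}
\begin{proof}
We have $\sigma\le r$ because $\beta\le\sqrt\ell$. This gives the bounds on $r'$. Since $\ip{v}{u}$ is an integer, the pair in the statement is a function of
\[ (y,b)=(v+h,\ \ip{v}{e}+z)\in\R^{\ell+1}. \]

We first show that $v$ may be replaced by a continuous Gaussian. The density of $(y,b)$ is proportional to $\sum_{v\in L^*}e^{-\pi Q(v)}$, where
\[ Q(v)=\frac{\|v\|^2}{r^2}+\frac{\|y-v\|^2}{\sigma^2}+\frac{4(b-\ip{v}{e})^2}{\beta^2}. \]
If $v$ were drawn from $\N_r^\ell$, the density would be proportional to $\int e^{-\pi Q(v)}dv$. The quadratic part of $Q$ has matrix
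\[ M=(r^{-2}+\sigma^{-2})I+4\beta^{-2}ee^\top\preceq3\sigma^{-2}I . \]
By Poisson summation, for every $(y,b)$,
\[ \left|\frac{\sum_{v\in L^*}e^{-\pi Q(v)}}{\det(L)\int e^{-\pi Q(v)}dv}-1\right|
\le\sum_{p\in L\setminus\{0\}}e^{-\pi p^\top M^{-1}p}\le\sum_{p\in L\setminus\{0\}}e^{-\pi\sigma^2\|p\|^2/3}\le2^{-\ell}. \]
The last step is Fact~\ref{f:ban}, which applies because $\sigma\lambda_1(L)\ge2\sqrt\ell$. So the two distributions of $(y,b)$ are within statistical distance $O(2^{-\ell})$.

Now let $v\sim\N_r^\ell$. Then $a=(v+h)/\sqrt{r^2+\sigma^2}$ has law $\N_1^\ell$. We can write $v=r'a+v'$, where $v'$ is independent of $a$ and is a spherical Gaussian of scale $r\sigma/\sqrt{r^2+\sigma^2}\le\sigma$. Thus
\[ b=\ip{a}{r'e}+\bigl(\ip{v'}{e}+z\bigr). \]
The term in parentheses is a Gaussian independent of $a$. Its squared scale lies between $\beta^2/4$ and $\beta^2/4+\sigma^2\Delta^2=\beta^2/2$.
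\end{proof}

\begin{lemma}\label{lm:decoder}
Let $\Delta\le\alpha\lambda_1(L)/4$. Given $T^{O(1)}$ independent samples from $D_{L^*,\sqrt{2\ell}/\Delta}$, one can construct in time $T^{O(1)}$ a circuit that is a $\Delta$-decoder with probability at least $1-2^{-\ell}$.
\end{lemma}
\begin{proof}
Fix $x=u+e$ with $u\in L$ and $\|e\|\le\Delta$. Feed the pairs of Lemma~\ref{lm:samples} to the algorithm of Lemma~\ref{lm:estimate}, which applies because $\|r'e\|\le\sqrt{2\ell}$. Divide its output by $r'$. Except with probability $T^{O(1)}2^{-\ell}$, the result $\hat e$ satisfies $\|\hat e-e\|\le\Delta/4$. The point $2(x-\hat e)$ is then within $\Delta$ of the lattice point $2u$.

Repeat this step $\ell$ times with fresh samples, and divide the final point by $2^\ell$. With probability $1-o(1)$ the result is within $2^{-\ell}\Delta$ of $u$, and Fact~\ref{f:babai} recovers $u$.

Run this whole procedure $B+\ell$ times independently and return the candidate nearest to $x$. For each input, the failure probability is at most $2^{-B-\ell}$. Now hard-wire the samples and the random bits. By a union bound over the $2^B$ inputs, the resulting circuit is a $\Delta$-decoder except with probability $2^{-\ell}$.
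\end{proof}

\begin{algorithm}[h]
\caption{Deciding $\GapSVP$}\label{alg:svp}
\begin{algorithmic}[1]
\State Let $\Delta_j=2^{j-\ell}\sqrt t$ for $0\le j\le\ell$. Let $\mathcal C_0$ be the algorithm of Fact~\ref{f:babai}.
\For{$j=1,\dots,\ell$}
\State Run Fact~\ref{f:regev} with $\Delta_{j-1}$ and $\mathcal C_{j-1}$ repeatedly, to obtain $T^{O(1)}$ samples.
\State Build a circuit $\mathcal C_j$ from these samples by Lemma~\ref{lm:decoder}, with $\Delta=\Delta_j$.
\EndFor
\For{$10n$ independent trials}
\State Draw $e\sim\N^\ell_{\sqrt{t/\ell}}$, and let $x$ be $e$ reduced modulo the basis of $L$.
\State If $x-\mathcal C_\ell(x)\ne e$, \textsc{Return} ``$\lambda_1(L)\le1$''.
\EndFor
\State \textsc{Return} ``$\lambda_1(L)>\Gamma$''.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We run Algorithm~\ref{alg:svp}, halting each subroutine at its time bound.\footnote{In finite precision, $e$ is drawn on a fine grid that contains $L$, so the reduction modulo the basis and the equality test are exact.} The circuit $\mathcal C_j$ contains stored samples and does not call $\mathcal C_{j-1}$. So every circuit has size $T^{O(1)}$, and the total time is $T^{O(1)}$. By \eqref{eq:size}, this is the stated bound.

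Suppose that $\lambda_1(L)>\Gamma=4\sqrt t/\alpha$. Then $\Delta_j\le\alpha\lambda_1(L)/4$ for all $j$, and $\mathcal C_0$ is a $\Delta_0$-decoder. If $\mathcal C_{j-1}$ is a $\Delta_{j-1}$-decoder, the samples in round $j$ are independent and each is $2^{-\Omega(\ell)}$-close to $D_{L^*,r}$, where
\[ r=\frac{\sqrt\ell}{\sqrt2\Delta_{j-1}}=\frac{\sqrt{2\ell}}{\Delta_j}. \]
By Lemma~\ref{lm:decoder}, $\mathcal C_j$ is then a $\Delta_j$-decoder except with probability $T^{O(1)}2^{-\Omega(\ell)}$. By induction, $\mathcal C_\ell$ is a $\sqrt t$-decoder with probability $1-o(1)$. Each trial has $\|e\|\le\sqrt t$ except with probability $4^{-\ell}$. So all trials recover $e$ with probability $1-o(1)$, and the answer is correct.

Suppose instead that $L$ contains a vector $u$ with $0<\|u\|\le1$. Fix the circuit $\mathcal C_\ell$, whatever it is, and let $A$ be the set of vectors $e$ that it recovers. The vectors $e$ and $e+u$ give the same $x$, so $A$ and $A+u$ are disjoint. Let $s=\sqrt{t/\ell}$, let $P=\N_s^\ell$, and let $q=\Pr_{z\sim\N_s}[z\ge\|u\|/2]$. The statistical distance between $P$ and its shift by $u$ is $1-2q$. Therefore
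\[ P(A)+P(A+u)\le1\qquad\text{and}\qquad P(A)-P(A+u)\le1-2q, \]
which gives $P(A)\le1-q$. For large $\ell$ we have $s\le1/2$, so by \eqref{eq:size},
\[ q\ge\int_{1/2}^1s^{-1}e^{-\pi z^2/s^2}\,dz\ge e^{-\pi\ell/t}\ge1/n . \]
Some trial thus fails to recover $e$ with probability at least $1-e^{-10}$, and the answer is again correct.
\end{proof}

\section{Lower Bounds for Markov Random Fields}\label{sec:mrf}

Comparing Theorem~\ref{th:main} with Hypothesis~\ref{hyp} gives the following, with $c_2=\min(c_1,c_0/C)$.

\begin{corollary}\label{cor:finder}
Under Hypothesis~\ref{hyp} there is $c_2>0$ such that, for all $t\ge2$, $\eps\in(0,1]$ and positive integers $\kappa\le c_2t/\log(t/\eps)$, no $(t,\eps)$-finder runs in time $n^\kappa$.
\end{corollary}

We now state the main results. In each, $c>0$ depends only on $c_0$, the parameters $t$ and $\eps$ are constants, and $t$ is large enough that the displayed exponent is at least $1$. The first concerns structure learning and complements \cite[Theorem 7.2]{KM}.

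\begin{theorem}\label{th:structure}
Assume Hypothesis~\ref{hyp}, and let $\eps\in(0,1]$. No randomized algorithm with running time
\[ O\bigl(n^{ct/\log(t/\eps)}\bigr) \]
recovers, with probability at least $2/3$, the dependency graph of every $n^{-\eps}$-identifiable $t$-wise MRF of width at most $1$. This holds even for MRFs with a single monomial.
\end{theorem}

The second concerns learning the distribution and complements \cite[Theorem 7.3]{KM}. A \emph{density hypothesis} is a circuit computing a nonnegative function $f$ on the cube, not identically zero. It represents the distribution proportional to $f$. A circuit for $\log f$ serves equally well in the proof, so this covers learners that output the polynomial of an MRF.

\begin{theorem}\label{th:tv}
Assume Hypothesis~\ref{hyp}, and consider $t$-wise MRFs on $N$ variables with width at most $1$ and degree at most $t-1$. No randomized algorithm with running time
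\[ O\bigl(N^{ct/\log t}\bigr) \]
outputs, for every such MRF and with probability at least $2/3$, a density hypothesis within statistical distance $0.99$ of it.
\end{theorem}

The obstacle here is computational. Rounding the coefficients gives a cover of this class of size $\exp(O_t(N\log N))$, so $O_t(N\log N)$ samples suffice when time is unlimited.

The third result is the usual form of the sparse parity problem, in which the noise rate is known exactly.

\begin{theorem}\label{th:lspn}
Assume Hypothesis~\ref{hyp}, and let $\eps\in(0,1]$. Suppose that $x\in\dpm^n$ is uniform, and that its label is $\chi_S(x)$ flipped independently with probability $(1-n^{-\eps})/2$. No randomized algorithm with running time
\[ O\bigl(n^{ct/\log(t/\eps)}\bigr) \]
recovers every set $S$ of size $t$ from such examples with probability at least $2/3$.
\end{theorem}

Each proof turns an algorithm with exponent $\kappa\ge1$ into a finder with exponent $O(\kappa)$. For $c$ small enough, this contradicts Corollary~\ref{cor:finder}.

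\subsection{Learning the structure of MRFs and sparse parities}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Let $|S|=t-1$ and $\gamma\in[n^{-\eps},1/2]$. By \eqref{eq:parity}, $\Par_{S,\gamma}$ is an MRF of the stated kind, and $S$ is the neighborhood of vertex $n$. A structure learner is therefore a $(t,\eps)$-finder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lspn}]
We build a $(t+1,\eps/2)$-finder. A sample from $\Par_{S,\gamma}$ is a uniform example on $n-1$ variables, with a label $Z_n$ that is flipped with probability $(1-\gamma)/2$. The learner expects $\gamma_0=(n-1)^{-\eps}$ in place of $\gamma$, and $\gamma_0\le n^{-\eps/2}\le\gamma$. Let $m$ be its running time.

For each multiple $\tau$ of $1/(100m)$ in $[0,1]$, multiply the labels by independent signs of mean $\tau$, and run the learner ten times on fresh samples. For some $\tau$ we have $|\tau\gamma-\gamma_0|\le1/(100m)$. For that $\tau$, the input of each run is within statistical distance $0.01$ of a valid input. So the $O(m)$ candidates include $S$ with probability at least $0.99$. Finally, $\ex[Z_n\chi_{S'}(Z)]$ equals $\gamma$ if $S'=S$ and is zero otherwise. Hence $O(n\log m)$ more samples identify $S$ among the candidates.
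\end{proof}

\subsection{Learning MRFs in statistical distance}

A single weak parity is close to the uniform distribution. We move away from uniform by concatenating independent samples.

\begin{proof}[Proof of Theorem~\ref{th:tv}]
We build a $(t,1)$-finder, so let $\gamma\ge1/n$. Concatenating $n^3$ samples from $\Par_{S,\gamma}$ gives one sample from a distribution $\D$ on $N=n^4$ variables. This is a $t$-wise MRF with $n^3$ disjoint monomials, so it has width at most $1$ and degree at most $t-1$.

Let $\U$ be the uniform distribution on $\dpm^N$. Let $A$ be the event that the average of the $n^3$ parities is at least $\gamma/2$. By Hoeffding's inequality,
\[ \D(A)\ge1-\nu\qquad\text{and}\qquad\U(A)\le\nu,\qquad\text{where }\nu=e^{-n/8}. \]

We first distinguish samples of $\D$ from samples of $\U$. Run the learner to obtain a hypothesis $f$. For a fresh sample $X$ from the same source and independent uniform points $U_1,\dots,U_{999}$, let
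\[ p=\Pr\Bigl[f(X)>\max_jf(U_j)\Bigr]. \]
If the source is $\U$, then $p\le0.001$ by symmetry, for every $f$.

Suppose that the source is $\D$ and that $f$ represents a distribution $\D'$ within distance $0.99$ of $\D$. Scaling $f$ does not change $p$, so assume $\ex_\U[f]=1$. Then $\D'(A\cap\{f\le\nu^{-1/2}\})\le\sqrt\nu$, and hence
\[ \D(f\le\nu^{-1/2})\le0.99+\sqrt\nu+\nu . \]
By Markov's inequality, $\U(f>\nu^{-1/2})\le\sqrt\nu$. It follows that $p\ge0.01-o(1)$. We estimate $p$ from a large constant number of trials and accept if the estimate exceeds $0.005$. This test accepts $\D$ with probability at least $0.6$, and accepts $\U$ with probability at most $0.1$.

To decide whether $i\in S$, replace coordinate $i$ of every sample from $\Par_{S,\gamma}$ by a fresh uniform sign before concatenating. The result has law $\U$ if $i\in S$ and law $\D$ otherwise. Running the test $O(\log n)$ times for each $i<n$ recovers $S$ with probability at least $2/3$. If the learner takes time $O(N^\kappa)$, this finder takes time $n^{O(\kappa)}$.
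\end{proof}

\end{document}
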